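\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Proof of the Refined Rate\\ of Channel Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Tanaka and Mori's rate-dependent bound on the block error probability of polar codes under successive cancellation decoding, for binary-input memoryless channels and fixed rates below the symmetric capacity. One monotone sequence and one geometric series take the place of the concentration and bootstrapping arguments.
\end{abstract}

\section{Introduction}
Ar\i kan's polar codes~\cite{Arikan} attain the symmetric capacity $I(W)$ of a binary-input memoryless channel (B-MC) $W$ under successive cancellation (SC) decoding. At block length $N=2^n$, their error probability is controlled by the distribution of $Z_n$, the Bhattacharyya parameter of a randomly chosen synthetic channel.

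For a fixed rate $R<I(W)$, the error bound in~\cite{Arikan} decays polynomially in $N$. Ar\i kan and Telatar~\cite{AT} replaced it by $o(2^{-N^\beta})$ for every $\beta<1/2$. The rate enters only at the next order of the double exponent, through a term proportional to $\sqrt n$. This term was found by Tanaka and Mori~\cite{TM} and, for symmetric channels, by Hassani and Urbanke~\cite{HU}. The four authors treated larger kernels in~\cite{HMTU}.

We know of two routes to this refinement. The route of~\cite{TM,HMTU} first establishes the Ar\i kan--Telatar bound and then improves it by restarting the process at a time of order $\log n$. Tal~\cite{Tal} simplified the proof of the Ar\i kan--Telatar bound, but his result does not include the $\sqrt n$ term. The route of~\cite{HU} decomposes the sequence of channel transforms into runs, bounds an exponential moment of a random series, and combines this with a quantitative polarization estimate. Both routes need a further argument for the converse bound on the distribution of $Z_n$.

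In this paper we divide $-\log_2Z_n$ by $2^{S_n}$, where $S_n$ counts the steps at which the parameter has been squared. The quotient is nonincreasing, and a first-moment computation shows that its limit is positive on almost every path along which $Z_n\to0$. The central limit theorem for $S_n$ then gives the limit law of $Z_n$, direct and converse parts together, and hence the error bound. No earlier estimate of the speed of polarization is used.

\section{Problem}
\label{sec:problem}
Consider a B-MC $W$ with inputs $\{0,1\}$ and transition probabilities $W(y|x)$. Write $I(W)$ for its mutual information, in bits, under a uniform input, and
\[
Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}\in[0,1]
\]
for its Bhattacharyya parameter. For continuous outputs, read densities and integrals. One polarization step produces the two channels
\begin{align*}
W^-(y_1,y_2|u_1)&=\tfrac12\sum_{u_2}W(y_1|u_1\oplus u_2)W(y_2|u_2),\\
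W^+(y_1,y_2,u_1|u_2)&=\tfrac12W(y_1|u_1\oplus u_2)W(y_2|u_2).
\end{align*}
We use the following standard relations from~\cite{Arikan}, which are also collected in~\cite[Sect.~I]{AT}:
\begin{gather}
Z(W^+)=Z(W)^2,\label{eq:plus}\\
Z(W)\le Z(W^-)\le 2Z(W)-Z(W)^2,\label{eq:minus}\\
I(W^-)+I(W^+)=2I(W),\label{eq:chain}\\
1-Z(W)\le I(W)\le\sqrt{1-Z(W)^2}.\label{eq:IZ}
\end{gather}

Let $B_1,B_2,\ldots$ be independent fair bits. Starting from $W_0=W$, put $W_{n+1}=W_n^+$ if $B_{n+1}=1$ and $W_{n+1}=W_n^-$ if $B_{n+1}=0$. Thus $W_n$ is a uniform choice among $N=2^n$ synthetic channels. Set $Z_n=Z(W_n)$.

A polar code of rate $R$ sends data over $\lceil NR\rceil$ of these channels and freezes the inputs of the others. Denote by $P_e(N,R)$ the smallest block error probability of such a code under SC decoding. For suitable frozen values, the error probability is at most the sum of the Bhattacharyya parameters of the channels that carry data~\cite{Arikan}. Consequently,
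\begin{equation}
\label{eq:union}
P(Z_n\le\gamma)\ge R\quad\Longrightarrow\quad P_e(N,R)\le N\gamma.
\end{equation}
Relations \eqref{eq:plus}--\eqref{eq:union} are all that the proof takes from the theory of polar codes.

\section{Main Result}
Let $Q(t)$ be the probability that a standard Gaussian random variable exceeds $t$. We give a new proof of the following statement, which is Theorem~1 of~\cite{TM}.

\begin{theorem}
\label{th:main}
Suppose that $W$ is a B-MC, and fix $R$ and $t$ with $0<R<I(W)$ and $t<Q^{-1}(R/I(W))$. Then, as $n\to\infty$,
\[
P_e(2^n,R)=o\Bigl(2^{-2^{(n+t\sqrt n)/2}}\Bigr).
\]
\end{theorem}

\section{Proof}
\label{sec:proof}
\subsection{Outline}
Put
\[
S_n=B_1+\cdots+B_n,\qquad G_n=\frac{2S_n-n}{\sqrt n},
\]
with $S_0=0$. We first recall two classical facts, with their short proofs: $G_n$ remains asymptotically Gaussian after conditioning on a fixed event, and $Z_n\to0$ with probability $I(W)$. The one new step is Proposition~\ref{prop:key}. It shows that, if $Z(W)>0$, then $\log_2\log_2(1/Z_n)-S_n$ has a finite limit almost surely on the event $\{Z_n\to0\}$.

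\subsection{Preliminaries}
The first fact is R\'enyi's mixing form of the central limit theorem~\cite{Renyi}.

\begin{lemma}
\label{lem:clt}
For every event $\mathcal A$ and every $t\in\mathbb R$,
\[
\lim_{n\to\infty}P(\mathcal A\cap\{G_n\ge t\})=Q(t)P(\mathcal A).
\]
\end{lemma}
\begin{IEEEproof}
The probability on the left is $E[h_n\mathbf 1_{\{G_n\ge t\}}]$, where $h_n=P(\mathcal A\mid B_1,\ldots,B_n)$. Fixing the first $m$ bits does not affect the central limit theorem, so for each $m$,
\[
\lim_{n\to\infty}E[h_m\mathbf 1_{\{G_n\ge t\}}]=Q(t)E[h_m]=Q(t)P(\mathcal A).
\]
The two expectations differ by at most $E|h_n-h_m|$. This tends to zero as $m,n\to\infty$, because $\{h_n\}$ is a bounded martingale.
\end{IEEEproof}

\subsection{Random Process}
\label{sec:process}
As in~\cite{TM}, we work with a general process. Let $X_n\in(0,1]$, $n\ge0$, have the following properties for some constant $q\ge1$.
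\begin{enumerate}
\item The limit $X_\infty=\lim_nX_n$ exists almost surely.
\item If $B_{n+1}=1$, then $X_{n+1}=X_n^2$. If $B_{n+1}=0$, then $X_n\le X_{n+1}\le qX_n$.
\end{enumerate}

When $Z(W)>0$, the process $\{Z_n\}$ is of this kind, by the argument of~\cite{Arikan}. Indeed, \eqref{eq:plus} and \eqref{eq:minus} give positivity and property~2 with $q=2$. They also make $\{Z_n\}$ a bounded supermartingale, which gives property~1. Almost surely there are infinitely many squarings, so $Z_\infty=Z_\infty^2\in\{0,1\}$. Then $I(W_n)\to\mathbf 1_{\{Z_\infty=0\}}$ by~\eqref{eq:IZ}, while $E[I(W_n)]=I(W)$ by~\eqref{eq:chain}. Bounded convergence yields
\begin{equation}
\label{eq:polar}
P(Z_\infty=0)=I(W).
\end{equation}

\subsection{A Monotone Sequence}
Define
\[
L_n=-\log_2X_n,\qquad M_n=2^{-S_n}L_n.
\]

\begin{proposition}
\label{prop:key}
For a process as in Sect.~\ref{sec:process}, $M_n$ is nonincreasing, and its limit $M\in[0,\infty)$ is positive almost surely on the event $\{X_\infty=0\}$.
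\end{proposition}
\begin{IEEEproof}
Let $c=\log_2q$. If $B_{k+1}=1$, then $L_k$ and $2^{S_k}$ both double. If $B_{k+1}=0$, then $S_k$ is unchanged and $L_k$ drops by an amount in $[0,c]$. In either case,
\begin{equation}
\label{eq:step}
0\le M_k-M_{k+1}\le c\,2^{-S_k}.
\end{equation}
Since $M_k\ge0$, the limit $M$ exists. Sum~\eqref{eq:step} over $k\ge n$ and multiply by $2^{S_n}$ to get
\begin{equation}
\label{eq:tail}
0\le L_n-2^{S_n}M\le c\sum_{k\ge n}2^{-(S_k-S_n)}.
\end{equation}
As $E[2^{-B_1}]=3/4$, the right-hand side has mean $c\sum_{j\ge0}(3/4)^j=4c$. In particular,
\[
E[L_n\mathbf 1_{\{M=0\}}]\le4c\qquad\text{for all }n.
\]
But $L_n\to\infty$ on $\{X_\infty=0\}$, so Fatou's lemma forces $P(M=0,\,X_\infty=0)=0$.
\end{IEEEproof}

\subsection{Limit Law}
We can now read off Theorem~2 of~\cite{TM}. The condition $X_n>0$, which is left implicit there, is needed: for the identically zero process the probability below equals one.

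\begin{theorem}
\label{th:law}
Let $X_n\in(0,1]$ have properties 1 and 2. For every $t\in\mathbb R$ and every $f(n)=o(\sqrt n)$,
\[
\lim_{n\to\infty}P\Bigl(X_n\le2^{-2^{(n+t\sqrt n)/2+f(n)}}\Bigr)=Q(t)P(X_\infty=0).
\]
\end{theorem}
\begin{IEEEproof}
Call the event on the left $\mathcal E_n$, and let $\mathcal A=\{X_\infty=0\}$. The threshold tends to zero, so outside $\mathcal A$ almost surely only finitely many $\mathcal E_n$ occur. Hence $P(\mathcal E_n\setminus\mathcal A)\to0$, and we may assume $P(\mathcal A)>0$.

Now work under $P(\,\cdot\mid\mathcal A)$. Since $\log_2L_n=S_n+\log_2M_n$, the event $\mathcal E_n$ reads
\[
G_n+\frac{2(\log_2M_n-f(n))}{\sqrt n}\ge t.
\]
The first term converges in distribution to a standard Gaussian by Lemma~\ref{lem:clt}. The second tends to zero almost surely by Proposition~\ref{prop:key}. Slutsky's theorem gives $P(\mathcal E_n\mid\mathcal A)\to Q(t)$.
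\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
If $Z(W)=0$, then $P_e(N,R)=0$ by~\eqref{eq:union} with $\gamma=0$. Otherwise, put $\delta_n=2^{-2^{(n+t\sqrt n)/2}}$. Theorem~\ref{th:law} with $f(n)=1$, together with~\eqref{eq:polar}, gives
\[
P(Z_n\le\delta_n^2)\to Q(t)I(W)>R.
\]
By~\eqref{eq:union}, $P_e(2^n,R)\le2^n\delta_n^2$ for all large $n$. This is $o(\delta_n)$, because $2^n\delta_n\to0$.
\end{IEEEproof}

\section{Discussion}
\subsection{Relation to Earlier Arguments}
Normalizing a logarithm and summing its increments is a classical way to treat doubly exponential recurrences; see Aho and Sloane~\cite{AS}. For polar codes, the closest argument is that of Hassani and Urbanke~\cite[Lemma~6]{HU}. They also factor out $2^{S_n}$, in a comparison process that is squared or doubled at each step, and are left with a random series in the run lengths. Their exponential moment bound for this series provides finite-length information that we do not attempt to recover. What we add is the observation that the series need only be examined on the event $\{M=0\}$. There it dominates $L_n$ itself, so the finiteness of its mean is enough.

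The proofs in~\cite{TM,HMTU} bound the total loss between times $m$ and $n$ by its worst case, in which all squarings come last. That loss is of order $n-m$, so $L_m$ must already be of this order, and the preliminary stages serve to guarantee it. In~\eqref{eq:tail}, each loss is discounted by the squarings that precede it, and the total has mean at most $4c$ even over an infinite horizon. No preliminary rate of convergence is therefore required. Moreover, Proposition~\ref{prop:key} controls $L_n$ from both sides, which removes the separate converse.

\subsection{Larger Matrices}
The extension to larger matrices, stated in~\cite{TM} and proved in~\cite{HMTU}, has the same proof. Let the $B_i$ now be independent and identically distributed on a finite subset of $[0,\infty)$, with mean $\mu$ and variance $\sigma^2>0$. Keep $X_n\in(0,1]$ and property~1, and replace property~2 by
\[
X_n^{2^{B_{n+1}}}\le X_{n+1}\le qX_n^{2^{B_{n+1}}}.
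\]
Then $0\le M_k-M_{k+1}\le c\,2^{-S_{k+1}}$, so~\eqref{eq:step} still holds. Replace $3/4$ by $E[2^{-B_1}]<1$, and $G_n$ by $(S_n-n\mu)/(\sigma\sqrt n)$. The proofs of Lemma~\ref{lem:clt}, Proposition~\ref{prop:key} and Theorem~\ref{th:law} then give, for $t\in\mathbb R$ and $f(n)=o(\sqrt n)$,
\begin{equation}
\label{eq:general}
P\Bigl(X_n\le2^{-2^{n\mu+t\sigma\sqrt n+f(n)}}\Bigr)\to Q(t)P(X_\infty=0).
\end{equation}

Take a symmetric B-MC with $Z(W)>0$ and a polarizing binary $\ell\times\ell$ matrix with partial distances $D_1,\ldots,D_\ell$, not all equal. Korada, \c{S}a\c{s}o\u{g}lu, and Urbanke~\cite{KSU} showed that the $i$th synthetic channel satisfies
\[
Z(W)^{D_i}\le Z(W^{(i)})\le2^{\ell-i}Z(W)^{D_i},
\]
and that $Z_n$ converges almost surely, with $P(Z_\infty=0)=I(W)$. Thus~\eqref{eq:general} applies to $\{Z_n\}$ with $q=2^\ell$ and with $B_1$ distributed as $\log_2D_J$ for a uniform index $J$. The limit is $Q(t)I(W)$.

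\section{Conclusion}
For a B-MC with $Z(W)>0$, the sequence $2^{-S_n}\log_2(1/Z_n)$ has a finite positive limit on almost every path along which $Z_n$ tends to zero. This follows by summing a geometric series. It reduces the limit law of $Z_n$, and with it the rate-dependent error bound at fixed rates below $I(W)$, to the central limit theorem for coin tossing.

\end{document}
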